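# Memoryless Transmission Is Order-Optimal for Level Set Estimation of Rough Matérn-Type Processes Under a Power Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—In power-constrained level set estimation (LSE), a sensor uniformly samples a random process and reports over a Gaussian channel to a fusion center, which must find where the process exceeds a threshold. We ask what the sensor should transmit, and how much is lost if each transmission depends on the current sample alone. We answer both questions for stationary Gaussian processes with a Matérn-type spectrum of smoothness $\nu$. For $\nu<1$, an explicit memoryless map, whose amplitude *decreases* with the distance from the threshold, comes within a constant factor of the error of the best code of unlimited delay. When sampling consumes no energy, this error has order $P^{-\nu/(1-\nu)}$ at signal-to-noise ratio $P$, while the best monotone map gives only $P^{-\nu}$. For the Gauss–Markov process with a fixed positive sampling energy, the map attains the optimum leading constant, and it improves the $P^{-1/4}$ error of linear transmission to order $P^{-1/2}$. For $\nu\ge1$ and zero sampling energy, memoryless maps are not order-optimal. In particular, for $\nu>1$ their best error is $\exp(-\Theta(P^{2/3}))$, whereas the optimum is $\exp(-(1+o(1))P/(2\lambda))$, with $\lambda$ the mean rate of threshold crossings.**

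## I. Introduction

Many monitoring systems need to know only when a quantity exceeds a critical value. Recovering this set of times from noisy data is called level set estimation (LSE). Wang, Wu, Yang and Lin [1], [2] studied LSE for a wireless sensor that divides a power budget between sampling and transmission. In [1] the sensor observes a Gauss–Markov process and sends a scaled copy of each sample to a fusion center (FC). For this transmitter, [1] derives the optimum estimator and its exact error probability, and optimizes the sampling rate.

Other LSE methods save resources by concentrating on the neighborhood of the threshold. Active learning places new measurements there [3], [4], and level-based sampling selects the reporting sensors by their readings [5]. These works address where to measure or which measurements to report. They do not determine the least error possible over a noisy channel at a given power.

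That is a source–channel coding problem. With unlimited delay, the required energy is governed by a rate-distortion function [6]. Symbol-by-symbol transmission of a memoryless source is exactly optimal only under special matching conditions [7], and good zero-delay maps are usually found numerically [8]. Our source is highly redundant, and a memoryless transmitter cannot even tell that a crossing has occurred. One would therefore expect it to lose a great deal.

In this paper, we show that the loss depends on the smoothness $\nu$ of the process, defined in Assumption 1. If sampling consumes no energy, the optimum errors as the signal-to-noise ratio (SNR) $P$ grows are as follows (Theorems 1, 3 and 4).

| Smoothness | Any encoder | Memoryless encoder |
|---|---|---|
| $0<\nu<1$ | $\Theta(P^{-\nu/(1-\nu)})$ | $\Theta(P^{-\nu/(1-\nu)})$ |
| $\nu=1$ | $\exp(-\Theta(P^{2/3}))$ | $\exp(-\Theta(P^{1/2}))$ |
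| $\nu>1$ | $\exp(-(1+o(1))P/(2\lambda))$ | $\exp(-\Theta(P^{2/3}))$ |

Here $\lambda$ is the mean rate of threshold crossings. The first row is attained with a causal estimator and no feedback, and no monotone map attains it. For $\nu<1$, memoryless maps remain order-optimal when sampling consumes energy. In the model of [1] with a fixed positive sampling energy, they also attain the optimum constant at high power (Theorem 2). To our knowledge, these results are new.

Our estimator selects a scale from the data, in the spirit of Lepski's method [9]. The lower bounds adapt the standard two-point and Fano reductions [10] to a fixed Gaussian prior.

## II. System Model

We monitor a time-varying random field $x(t)$ against a fixed threshold $\gamma\in\mathbb R$, and write $z(t)=x(t)-\gamma$.

**Assumption 1** *The process $x$ is stationary and Gaussian, with mean zero, variance one and continuous paths. Its covariance is $k(t)=\int\cos(\omega t)\Psi(\omega)\,d\omega$, where for some $\nu>0$,*
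$$\Psi(\omega)\asymp(1+|\omega|)^{-1-2\nu},\qquad\omega\in\mathbb R .$$

All Matérn covariances satisfy this assumption. The covariance $k(t)=\rho^{|t|}$ of [1], with $0<\rho<1$, has $\nu=1/2$. We call $x$ *rough* if $\nu<1$.

Positive constants $c,C$, and those implied by $\asymp$, may depend on $\Psi$, $\gamma$ and fixed design parameters, and may change from line to line. We write $Q$ for the Gaussian tail function and $\operatorname{osc}_I g=\sup_I g-\inf_I g$.

The sensor samples at $t_i=id$, $i=1,\dots,N$, where $d>0$. As in [1], it has power $P_0$, spends energy $E_c\ge0$ to take a sample, and faces channel noise of variance $\sigma^2$. Put $P=P_0/\sigma^2$ and $d_c=E_c/P_0$. After normalization, the FC receives
$$y_i=u_i+n_i,\qquad \frac1N\sum_{i=1}^N\mathbb E u_i^2\le P(d-d_c),\tag{1}$$
where the $n_i$ are independent standard Gaussian variables, independent of $x$. In particular, $d\ge d_c$.

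The FC outputs an estimate $\hat{\mathcal S}$ of $\mathcal S=\{t\in[0,Nd]:x(t)>\gamma\}$. A *scheme* consists of a period $d$ and, for each $N$, an encoder and an estimator. Its LSE error probability is
$$\mathcal J=\limsup_{N\to\infty}\frac1{Nd}\,\mathbb E\,|\mathcal S\,\Delta\,\hat{\mathcal S}|,$$
where $|\cdot|$ denotes Lebesgue measure. We consider three infima of $\mathcal J$, each of which includes optimization over $d$ and the estimator:

- $\mathcal J_{\rm opt}$, where each $u_i$ may depend on all $N$ samples;
- $\mathcal J_{\rm mem}$, where $u_i=f_i(x(t_i))$ for Borel maps $f_i$;
- $\mathcal J_{\rm mon}$, where in addition each $f_i$ is monotone.

Clearly $\mathcal J_{\rm opt}\le\mathcal J_{\rm mem}\le\mathcal J_{\rm mon}$. The last class contains both the linear transmitter of [1] and the transmission of $\operatorname{sgn}z(t_i)$.

## III. Local Structure of the Random Field

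In this section, we collect the estimates on which both the upper and the lower bounds rest.

### A. Oscillations

Let $s(h)^2=\mathbb E(x(h)-x(0))^2=2\int(1-\cos\omega h)\Psi(\omega)\,d\omega$. Splitting the integral at $|\omega|=1/h$ gives, for $0<h\le1$,
$$s(h)\asymp\begin{cases}h^\nu,&\nu<1,\\ h\sqrt{\ln(e/h)},&\nu=1,\\ h,&\nu>1.\end{cases}\tag{2}$$
Put $\beta=\min(\nu,1)/2$. For an interval $I$ with $|I|\le1$, define
$$[g]_I=\sup_{t\ne t'\in I}\frac{|g(t)-g(t')|}{s(|I|)\,(|t-t'|/|I|)^\beta}.$$

**Lemma 1** *Let $|I|\le1$, $0<h\le1$ and $r>0$.*

*(a) Let $g$ be a continuous zero-mean Gaussian process whose increments have variances at most those of $x$. Then $\mathbb P([g]_I>r)\le Ce^{-cr^2}$.*

*(b) If $I\subset[t-h,t+h]$ and $(1+|v|)s(h)\le1$, then*
$$\mathbb P\big(\operatorname{osc}_I x>r\,s(|I|)\ \big|\ z(t)=v\big)\le Ce^{-cr^2}.$$

*(c) The probability $p(h)=\mathbb P(z(0)z(h)<0)$ is at most $Cs(h)$, and $p(h)\sim e^{-\gamma^2/2}s(h)/\pi$ as $h\to0$.*

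*Proof:* (a) By (2), $s(uh)\le Cs(h)u^{3\beta/2}$ for $0<u\le1$. Kolmogorov's continuity theorem, applied after rescaling $I$ to $[0,1]$, gives $\mathbb E[g]_I\le C$. The Borell–TIS inequality [11] then gives the tail bound.

(b) Write $x(t')=k(t'-t)x(t)+g(t')$. The process $g$ is independent of $x(t)$, and (a) applies to it. Since $k=1-s^2/2$ and $s$ is an $L^2$ distance, the oscillation of $k(\cdot-t)$ on $I$ is at most $Cs(h)s(|I|)$. The conditional mean therefore oscillates by at most $Cs(|I|)$.

(c) The variables $\bar x=(x(0)+x(h))/2$ and $D=x(h)-x(0)$ are independent, and the sign changes exactly when $|\bar x-\gamma|<|D|/2$. Integrate the density of $\bar x$ over this interval and use $\mathbb E|D|=\sqrt{2/\pi}\,s(h)$. ■

### B. Independent Local Components

Fix a smooth function $\psi$ with compact support in $(0,1)$, with $0\le\psi\le1$, and with $\psi=1$ on $[b,1-b]$. We take $b=1/4$ unless stated otherwise. For $0<\delta\le1$, put $\psi_j(t)=\psi(t/\delta-j)$. We call $I_j=[j\delta,(j+1)\delta)$ a *cell*, and $[(j+b)\delta,(j+1-b)\delta]$ its *plateau*.

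**Lemma 2** *For every sufficiently small $a_0>0$, all $\delta\le1$ and all $0<a\le a_0\delta^\nu$, the process can be realized as*
$$x=x'+a\sum_{j\in\mathbb Z}\xi_j\psi_j,\tag{3}$$
*where the $\xi_j$ are independent standard Gaussian variables, independent of the continuous zero-mean Gaussian process $x'$. The law of $x'$ is invariant under shifts by $\delta$. Every linear combination of values of $x'$ has variance between $1/2$ and $1$ times that of the same combination for $x$.*

*On $[0,1]$ we may further write $x'=x''+a_0\zeta$, where $\zeta$ is standard Gaussian and independent of the Gaussian process $x''$.*

*Proof:* For a finitely supported signed measure $\mu$, let $\mathcal V(\mu)=\operatorname{Var}\int x\,d\mu=\int|\hat\mu|^2\Psi$. Fourier inversion and the Cauchy–Schwarz inequality give, for $g\in C_c^\infty$,
$$\Big(\int g\,d\mu\Big)^2\le C\|g\|_{H^{\nu+1/2}}^2\,\mathcal V(\mu).\tag{4}$$
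For a finite sum $g=\sum c_j\psi_j$, the disjoint supports give $\|g\|_{H^m}^2\le C_m\delta^{1-2m}\sum c_j^2$ for every integer $m\ge0$. By interpolation, the same bound holds for $m=\nu+1/2$. Maximizing over $(c_j)$ in (4) yields
$$a^2\sum_j\Big(\int\psi_j\,d\mu\Big)^2\le\mathcal V(\mu)/2$$
when $a_0$ is small. Next apply (4) to a fixed $g$ that equals one on $[0,1]$. This gives $a_0^2\mu(\mathbb R)^2\le\mathcal V(\mu)/2$ for $\mu$ supported in $[0,1]$.

Subtracting the first quadratic form from $\mathcal V$ leaves a covariance, which defines $x'$. Subtracting both defines $x''$ on $[0,1]$. Their increments are dominated by those of $x$, so they have continuous versions. ■

Unless stated otherwise, we take $a=a_0\delta^\nu$. By (2), we may fix $a_0\le1/6$ so that $9a\le s(\delta)$ for all $\delta\le1$. The length of the level set within cell $j$ is $\Lambda_j(\xi_j)$, where
$$\Lambda_j(\xi)=|\{t\in I_j:x'(t)+a\xi\psi_j(t)>\gamma\}|.$$
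Write $s=s(\delta)$. A cell with plateau $[\tau,\tau']$ is called *$r$-steep* if
$$x'(\tau)\le\gamma-rs/3,\qquad x'(\tau')\ge\gamma+rs/3,\qquad [x']_{I_j}\le Kr,$$
where $K$ is the constant in the next lemma.

**Lemma 3** *There is a constant $K$ such that the following hold whenever $r\ge1$ and $rs\le1$.*

*(a) In cell $0$, put $V=x'(\tau)$ and $W=[\gamma-2rs/3,\gamma-rs/3]$. There is an event $\Omega_r$, determined by $x''$, with $\mathbb P(\Omega_r)\ge e^{-Cr^2}$. On $\Omega_r$, the conditional density of $V$ given $x''$ is at least $e^{-Cr^2}$ on $W$, and $V\in W$ implies that the cell is $r$-steep. Hence each cell is $r$-steep with probability at least $e^{-Cr^2}s$.*

*(b) If cell $j$ is $r$-steep and $-3\le\xi'<\xi\le3$, then*
$$\Lambda_j(\xi)-\Lambda_j(\xi')\ge\delta\Big(\frac{a(\xi-\xi')}{Krs}\Big)^{1/\beta}.\tag{5}$$

*Proof:* (a) Let
$$\Omega_r=\{x''(\tau')-x''(\tau)\ge rs,\ \ [x'']_{I_0}\le Kr,\ \ |x''(\tau)|\le Kr\}.$$
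The increment in the first condition has standard deviation at least $cs$. That condition thus has probability at least $e^{-C_1r^2}$, with $C_1$ independent of $K$. The other two fail with probability at most $Ce^{-cK^2r^2}$, which is below $\frac12e^{-C_1r^2}$ for large $K$. The remaining claims follow because $V=x''(\tau)+a_0\zeta$ and $x'$ has the same increments as $x''$.

(b) Since $3a\le rs/3$, the path $x'$ rises from $\gamma-a\xi$ to $\gamma-a\xi'$ on some subinterval of the plateau, staying strictly between these levels in its interior. This subinterval counts towards $\Lambda_j(\xi)$ but not towards $\Lambda_j(\xi')$. The bound on $[x']_{I_j}$ gives its length. ■

### C. A Bound Valid for Every Encoder

Let $e_j=|(\mathcal S\Delta\hat{\mathcal S})\cap I_j|$ be the error in cell $j$.

**Lemma 4** *Consider any decomposition (3). Let $B,\ell>0$, and let $M\ge2$ be an integer. Let $G_j$ be events determined by $x'$, each of probability $p_G$. Suppose that on $G_j$ we have $\Lambda_j(\xi)-\Lambda_j(\xi')\ge\ell$ whenever $\xi,\xi'\in[-B,B]$ and $\xi-\xi'\ge1/M$. Then every scheme satisfies*
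$$\frac{P\delta}2+p_G\ln2\ \ge\ \Big[p_G\big(1-2Q(B)\big)-\frac{2\delta\mathcal J}{\ell}\Big]\ln M.\tag{6}$$

*Proof:* Write $Q(\xi_j)=(\kappa_j+U_j)/M$, where $\kappa_j$ is uniform on $\{0,\dots,M-1\}$ and $U_j$ is independent and uniform on $[0,1)$. Reveal $Z=(x',(U_j)_j)$ to the FC. The $M$ remaining candidates for $\xi_j$ are at least $1/M$ apart.

Among the candidates in $[-B,B]$, choose one for which $\Lambda_j$ is closest to $|\hat{\mathcal S}\cap I_j|$. On $G_j$, this choice is correct if $|\xi_j|\le B$ and $e_j<\ell/2$. Fano's inequality on $G_j$, together with Markov's inequality, gives
$$I(\kappa_j;\mathbf y\mid Z)\ge\big[p_G(1-2Q(B))-2\,\mathbb Ee_j/\ell\big]\ln M-p_G\ln2 .$$
The $\kappa_j$ are independent given $Z$. Summing over the $\lfloor Nd/\delta\rfloor$ complete cells, the left sides therefore total at most $I(\mathbf u;\mathbf y)\le\frac12\sum\mathbb Eu_i^2\le PNd/2$. Divide by the number of cells and let $N\to\infty$. ■

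We call a cell *cheap* if $\sum_{t_i\in I_j}\mathbb Eu_i^2\le2P\delta$. By (1), asymptotically at least half of the cells are cheap.

## IV. Optimal Transmission of Rough Fields

Throughout this section, $\nu<1$. We first construct a transmitter and an estimator, and then compare them with all other schemes.

### A. The Transmitter and the LSE Algorithm

Fix $\alpha$ with
$$\frac12<\alpha<\frac1{2\nu}.$$
Such an $\alpha$ exists precisely because $\nu<1$. Put $\varepsilon=d^\nu$ and $w(r)=(1+r)^{-\alpha}$. For an amplitude $A\ge1$, the sensor sends $u_i=f(x(t_i))$, where
$$f(x)=A\operatorname{sgn}(x-\gamma)\,w\big(|x-\gamma|/\varepsilon\big).\tag{7}$$
The condition $\alpha>1/2$ makes $w$ square integrable, so
$$\mathbb Eu_i^2\le C_0A^2\varepsilon.\tag{8}$$
The condition $\alpha<1/(2\nu)$ keeps the signal detectable far from the threshold. At distance $r\varepsilon$ the process lingers for about $r^{1/\nu}$ samples, and their total energy $A^2r^{1/\nu-2\alpha}$ grows with $r$.

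The FC does not know $r$, and near the threshold the positive and negative transmissions can cancel in an average. It therefore tests several windows at each of many scales. Put
$$\eta=\frac{1-2\alpha\nu}4,\qquad m=\lceil4/\eta\rceil,\qquad h_R=dR^{(1-\eta)/\nu},\qquad q_R=\lceil R^{(1-2\eta)/\nu}\rceil .$$
Choose a constant $R_0\ge8$ such that $q_Rd\le h_R/(2m)$ for all $R\ge R_0$. A *scale* is a power of two in $[R_0,\varepsilon^{-1}\ln(1/\varepsilon)]$. Every scale satisfies
$$h_R^\nu=\varepsilon R^{1-\eta}\le\varepsilon^\eta\ln(1/\varepsilon)\tag{9}$$
when $d$ is small.

**Algorithm 1** Causal multiscale level set estimation at time $t$

1. For each scale $R$ and $l=1,\dots,m$, put $\tau_l=t-(l-\frac12)h_R/m$. Let $Y_{R,l}$ be the average of the $q_R$ observations in the window $(\tau_l-q_Rd,\tau_l]$.
2. Call $R$ *quiet* if $\max_l|Y_{R,l}|\le R^{-\alpha}$.
3. Take the largest quiet scale $R$, and put $t\in\hat{\mathcal S}$ if and only if $Y_{R,1}>0$. If no scale is quiet, decide arbitrarily.

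**Proposition 1** *For all sufficiently small $d$, and all $A\ge1$, $t\ge1$ and $B\ge4R_0$,*
$$\mathbb P\big(\text{Algorithm 1 errs at }t,\ |z(t)|>B\varepsilon\big)\le C\varepsilon/B+\varepsilon^2.$$
*In particular, $\mathcal J\le Cd^\nu$.*

*Proof:* Condition on $z(t)=v$, where $4R_0\varepsilon\le|v|\le\ln(1/\varepsilon)$. By (9), Lemma 1(b) applies with $h=h_R$ at every scale. All windows of scale $R$ lie in $[t-h_R,t]$. Put $\theta=5^{-\alpha}/2<1/4$, and call $R$ *good* if

1. the oscillation of $x$ on $[t-h_R,t]$ is at most $\varepsilon R/16$;
2. the noise in each $Y_{R,l}$ has magnitude at most $\theta R^{-\alpha}$;
3. at least one of the $m$ windows contains no zero of $z$.

Since $s(h_R)\le C\varepsilon R^{1-\eta}$, the first condition fails with probability at most $C\exp(-cR^{2\eta})$. Since $q_RR^{-2\alpha}\ge R^{2\eta/\nu}$, the second fails with probability at most $C\exp(-cR^{2\eta/\nu})$.

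For the third, note that $s(q_Rd)\le C\varepsilon R^{1-2\eta}$. Except with probability $C\exp(-cR^\eta)$, the oscillation on every window is at most $\varepsilon R^{1-3\eta/2}$. If every window also contains a zero, then
$$|z(\tau_l)|\le\varepsilon R^{1-3\eta/2}\quad\text{for all }l.\tag{10}$$
Apply Lemma 2 with $\delta=h_R/m$ and the time origin at $t$. Then $z(t)$ is determined by $x'$, and the $\tau_l$ are midpoints of distinct cells. Given $x'$, the $z(\tau_l)$ are independent Gaussian variables with standard deviation $c\varepsilon R^{1-\eta}$. So (10) has conditional probability at most $(CR^{-\eta/2})^m\le CR^{-2}$. Altogether, $R$ fails to be good with probability at most $CR^{-2}$.

Let $r=|v|/\varepsilon$, and suppose that all scales $R>r/4$ are good.

- If $R\ge4r$, then $1+|z|/\varepsilon\le1+5R/16\le R/2$ on $[t-h_R,t]$. A window without a zero gives $|Y_{R,l}|\ge(2^\alpha-\theta)R^{-\alpha}>R^{-\alpha}$. Thus $R$ is not quiet.
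- If $R$ is the scale in $(r/4,r/2]$, then $|z|/\varepsilon\ge31R/16$ on $[t-h_R,t]$. Since $(16/31)^\alpha+\theta<1$, this scale is quiet.

The selected scale therefore satisfies $r/4<R<4r$. On $[t-h_R,t]$ the oscillation is then less than $|v|/4$, so $z$ keeps the sign of $v$. Moreover $1+|z|/\varepsilon\le5R$ there. The signal in $Y_{R,1}$ has the sign of $v$ and magnitude at least $2\theta R^{-\alpha}$, so the decision is correct.

The conditional error probability is thus at most $\sum_{R>r/4}CR^{-2}\le C\varepsilon^2/v^2$. Integrate this against the bounded density of $z(t)$ over $|v|>B\varepsilon$, and use $\mathbb P(|z(t)|>\ln(1/\varepsilon))\le\varepsilon^2$. For the last claim, take $B=4R_0$ and add $\mathbb P(|z(t)|\le B\varepsilon)\le C\varepsilon$. ■

### B. Optimum LSE Error Probability

**Theorem 1** *Under Assumption 1 with $0<\nu<1$, uniformly in $P\ge1$ and $0\le d_c\le1$,*
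$$\mathcal J_{\rm opt}\asymp\mathcal J_{\rm mem}\asymp d_c^\nu+P^{-\nu/(1-\nu)},\qquad \mathcal J_{\rm mon}\asymp d_c^\nu+P^{-\nu}.$$
*The order of $\mathcal J_{\rm opt}$ is attained by (7) with $A=1$ and Algorithm 1.*

*Proof:* The upper bounds are trivial unless the periods chosen below are small. For the lower bounds we may assume that $P$ is large, since the infima are nonincreasing in $P$ at fixed $d_c$.

*1) Memoryless upper bound.* Take $d=\max\{2d_c,(2C_0/P)^{1/(1-\nu)}\}$. Then $C_0d^\nu\le Pd/2\le P(d-d_c)$, so (8) implies (1). Now apply Proposition 1.

*2) The limit imposed by sampling.* Given a scheme, apply Lemma 2 with $\delta=d/\lceil d\rceil$. The sampling instants are endpoints of cells, so the samples depend only on $x'$. At each point $t$ of a plateau, the error probability is at least $Q(1)\,\mathbb P(|x'(t)-\gamma|\le a)\ge ca$. Hence
$$\mathcal J\ge c\min(d,1)^\nu\ge c\,d_c^\nu.\tag{11}$$

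*3) The limit imposed by the channel.* In Lemma 4, let $G_j$ be the event that cell $j$ is $1$-steep, and take $B=3$ and $M=8$. Lemma 3 gives $p_G\ge c\delta^\nu$ and allows $\ell=c\delta$. Choose $\delta^{1-\nu}=c_1/P$, with $c_1$ so small that $P\delta/2\le p_G\ln2$. Since $1-2Q(3)>0.99$, (6) gives $2\delta\mathcal J/\ell\ge(0.99-2/3)p_G$. Thus $\mathcal J\ge cP^{-\nu/(1-\nu)}$.

*4) Monotone lower bound.* If $f_i$ is monotone, then for every $v$ we have $|f_i|\ge|f_i(v)|$ on a half-line with endpoint $v$. Therefore
$$\sup_{[\gamma-1,\gamma+1]}f_i^2\le C\,\mathbb Eu_i^2.\tag{12}$$
Take $\delta=1/P$, and let $t$ lie on the plateau of a cheap cell $j$. The event
$$|x'(t)-\gamma|<a,\qquad\operatorname{osc}_{I_j}x'\le1/2,\qquad1\le|\xi_j|\le2$$
has probability at least $ca-Ce^{-c/s(\delta)^2}\ge ca$.

Reveal $x'$, $|\xi_j|$ and all the other coefficients in (3). On this event the sign of $\xi_j$ is still uniform, and it equals the sign of $z(t)$. Both possible paths stay in $[\gamma-1,\gamma+1]$ on the cell and agree outside it. By (12) and cheapness, the two possible vectors $\mathbf u$ are within a constant distance of each other. Every test between them errs with probability at least $c$. Hence $\mathcal J\ge ca=cP^{-\nu}$, and (11) supplies the other term.

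*5) Monotone upper bound.* Take $d=d_c+1/P$ and $u_i=\operatorname{sgn}z(t_i)$. We first bound the entropy $H(\mathbf u)$ by a standard tree code. Cut $\mathbf u$ into blocks of $2^{k_0}$ symbols, where $1/2<2^{k_0}d\le1$. Label each block as positive, negative or mixed, and recursively halve and label the mixed blocks.

Integrating Lemma 1(b) over $|v|\le1$, and using Lemma 1(a) otherwise, shows that an interval of length $h\le1$ contains a zero of $z$ with probability at most $Ch^\nu$. The expected number of labels per sample is therefore at most
$$2^{-k_0}+C\sum_{k=1}^{k_0}2^{-k}(2^kd)^\nu\le Cd^\nu .$$
So $H(\mathbf u)\le CNd^\nu+o(N)$.

In a Gaussian channel, the derivative of the mutual information with respect to the SNR is half the minimum mean squared error, which is nonincreasing in the SNR [12]. Thus
$$\sum_i\mathbb E\big(u_i-\mathbb E[u_i|\mathbf y]\big)^2\le2I(\mathbf u;\mathbf y)\le2H(\mathbf u).$$
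The sign of $\mathbb E[u_i|\mathbf y]$ is consequently wrong for an expected fraction at most $Cd^\nu+o(1)$ of the indices. Holding each decision until the next sample adds at most $Cd^\nu$, by Lemma 1(c). ■

### C. The Exact Constant for the Gauss–Markov Field

We now return to the model of [1], where the constant factor can be removed.

**Theorem 2** *Let $k(t)=\rho^{|t|}$ with $0<\rho<1$, and fix $E_c>0$ and $\sigma^2>0$. As $P_0\to\infty$,*
$$\mathcal J_{\rm opt}\sim\mathcal J_{\rm mem}\sim\frac{e^{-\gamma^2/2}}8\sqrt{\frac{2E_c\ln(1/\rho)}{P_0}}.$$

*Proof:* Let $\mathcal J_0(d)$ be the least error when the FC knows the samples exactly. At $t=t_i+\mu d$ with $0<\mu<1$, the Markov property shows that the posterior mean $\hat m(t)$ is a combination of $x(t_i)$ and $x(t_{i+1})$ with coefficients in $[0,1]$. The posterior variance is
$$v_\mu=\frac{(1-\rho^{2\mu d})(1-\rho^{2(1-\mu)d})}{1-\rho^{2d}}\sim2d\ln(1/\rho)\,\mu(1-\mu),$$
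uniformly in $\mu$ as $d\to0$. As in [1, Theorem 1], the optimum rule thresholds $\hat m(t)\sim\mathcal N(0,1-v_\mu)$. Its error probability is
$$\mathbb E\,Q\big(|\hat m(t)-\gamma|/\sqrt{v_\mu}\big)\sim e^{-\gamma^2/2}\sqrt{v_\mu}/\pi .$$
Since $\int_0^1\sqrt{\mu(1-\mu)}\,d\mu=\pi/8$,
$$\mathcal J_0(d)\sim\tfrac18e^{-\gamma^2/2}\sqrt{2d\ln(1/\rho)}.\tag{13}$$
Every scheme has $d\ge d_c$ and $\mathcal J\ge\mathcal J_0(d)$, and (11) rules out periods that do not tend to zero. This proves the lower bound.

For the upper bound, use (7) with $d=d_c(1+d_c^{1/8})$ and $A=d^{-1/8}$. By (8) the energy per sample is $O(d_c^{1/4})$. The budget in (1) is $(E_c/\sigma^2)d_c^{1/8}$, so the scheme is feasible for large $P_0$.

Fix $B\ge4R_0$, and let $t\in[t_i,t_{i+1}]$. We may assume that $|n_i|,|n_{i+1}|\le\sqrt A$, since this fails with probability $o(\varepsilon)$. The FC distinguishes two cases.

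Suppose first that $|y_i|$ and $|y_{i+1}|$ are both at least $Aw(3B)$. The FC estimates $z(t_i)$ by
$$\varepsilon\operatorname{sgn}(y_i)\,w^{-1}\big(\min(|y_i|/A,1)\big),$$
does the same for $z(t_{i+1})$, and uses these estimates in the noiseless rule. Because $A\to\infty$ and $w^{-1}$ is Lipschitz on $[w(4B),1]$, both estimates are accurate to $o(\varepsilon)$. The decision differs from the noiseless one only if $|\hat m(t)-\gamma|=o(\varepsilon)$, which has probability $o(\varepsilon)$.

Otherwise the FC runs Algorithm 1. In this case one of $|z(t_i)|$ and $|z(t_{i+1})|$ exceeds $2B\varepsilon$. Errors with $|z(t)|>B\varepsilon$ are covered by Proposition 1. If $|z(t)|\le B\varepsilon$, then $x$ oscillates by more than $B\varepsilon$ on $[t_i,t_{i+1}]$. By Lemma 1(b), these two events together have probability at most $CB\varepsilon e^{-cB^2}$.

Thus $\mathcal J\le\mathcal J_0(d)+C\varepsilon/B+o(\varepsilon)$, where $\varepsilon=\sqrt d\sim\sqrt{d_c}$. Use (13), and let $P_0\to\infty$ and then $B\to\infty$. ■

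The leading term does not involve $\sigma^2$. At high power, the sensor can spend almost its whole budget on sampling and perform as though the channel were noiseless.

For comparison, linear transmission has error of order $P^{-1/4}$ at its best sampling rate. Indeed, the posterior variance in [1, eq. (16)] is at least $cP^{-1/2}$ for $d\le P^{-1/2}$, and it has that order at $d=P^{-1/2}$. The error probability has the order of the square root of this variance, and (11) covers larger $d$.

## V. Optimal Transmission of Smooth Fields

In this section $\nu\ge1$. We take $E_c=0$, so that the channel is the only limitation. For $\nu>1$ the paths are continuously differentiable, and the mean rate of threshold crossings is given by Rice's formula [11],
$$\lambda=\frac1\pi\sqrt{-k''(0)}\,e^{-\gamma^2/2}.$$
By Lemma 1(c), $p(h)\sim\lambda h$ in this case.

### A. Unrestricted Encoders

**Theorem 3** *Under Assumption 1 with $E_c=0$, as $P\to\infty$,*
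$$\ln\frac1{\mathcal J_{\rm opt}}\asymp P^{2/3}\quad(\nu=1),\qquad\qquad\ln\frac1{\mathcal J_{\rm opt}}\sim\frac P{2\lambda}\quad(\nu>1).$$

*Proof:* *1) Achievability.* Let $d=e^{-L}$. The sequence $\operatorname{sgn}z(t_i)$ is stationary and ergodic. Its entropy rate is at most the binary entropy of $p(d)$, which is $(1+o(1))p(d)L$ nats. By the source–channel coding theorem [13], it can be delivered with vanishing block error probability if this rate is below $\frac12\ln(1+Pd)$.

For large $P$, this condition holds with $L=cP^{2/3}$ when $\nu=1$, since then $p(d)\asymp d\sqrt L$. When $\nu>1$, it holds with $L=(1-\eta)P/(2\lambda)$ for any fixed $\eta\in(0,1)$. Holding each sign until the next sample gives $\mathcal J\le Cs(d)=e^{-(1+o(1))L}$.

*2) Converse for $\nu=1$.* Apply Lemma 4 to the $1$-steep cells, with $\delta=e^{-L}$, $M=\lceil e^L\rceil$ and $B=3$. Lemma 3 gives $p_G\ge c\delta\sqrt L$ and allows $\ell=e^{-CL}$. Take $L=C_1P^{2/3}$ with $C_1$ large. The left side of (6) is then at most $p_GL/2$. Hence $2\delta\mathcal J/\ell\ge0.49\,p_G$, and $\mathcal J\ge e^{-CL}$.

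*3) Converse for $\nu>1$.* Fix $\eta\in(0,1/4)$, take $b=\eta/4$, and choose $B$ with $2Q(B)\le\eta$. Fix $\delta$ so small that $z$ has opposite signs at the ends of a plateau with probability at least $(1-\eta)\lambda\delta$.

Let $G_j$ be the event that $x'$ is $(1/a)$-Lipschitz on cell $j$, and that $x'-\gamma$ has opposite signs and magnitude at least $aB$ at the two ends of the plateau. On the cell, $x'=x-a\xi_j\psi_j$, and $x$ is continuously differentiable. We can therefore fix $a$ so small that $p_G\ge(1-2\eta)\lambda\delta$.

The argument for (5) allows $\ell=a^2/M$. Dividing (6) by $\delta$ gives
$$\frac P2+\frac1\delta\ge\Big[(1-3\eta)\lambda-\frac{2M\mathcal J}{a^2}\Big]\ln M .$$
Let $M$ be the least integer with $(1-4\eta)\lambda\ln M\ge P/2+1/\delta$. Then
$$\mathcal J\ge\frac{\eta\lambda a^2}{2M}\ge c_\eta\exp\Big(-\frac P{2(1-4\eta)\lambda}\Big).$$
Since $\eta$ is arbitrary, the proof is complete. ■

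### B. Memoryless Encoders

A memoryless sensor cannot see how fast the process is moving. An unusually fast crossing therefore receives unusually little energy. This effect is what separates the next theorem from Theorem 3.

**Theorem 4** *Under Assumption 1 with $E_c=0$, as $P\to\infty$,*
$$\ln\frac1{\mathcal J_{\rm mem}}\asymp P^{1/2}\quad(\nu=1),\qquad\qquad\ln\frac1{\mathcal J_{\rm mem}}\asymp P^{2/3}\quad(\nu>1).$$

*Proof:* Let $L_P=P^{1/2}$ if $\nu=1$, and $L_P=P^{2/3}$ if $\nu>1$. By (2),
$$L^{3/2}e^Ls(e^{-L})\asymp\begin{cases}L^2,&\nu=1,\\ L^{3/2},&\nu>1.\end{cases}\tag{14}$$

*1) Achievability.* Put $d=e^{-L}$, $A=8\sqrt L$ and $\varepsilon=2\sqrt L\,s(d)$. The sensor sends
$$u_i=\begin{cases}A\operatorname{sgn}z(t_i),&|z(t_i)|\le\varepsilon,\\ A\sqrt d\,\operatorname{sgn}z(t_i),&|z(t_i)|>\varepsilon.\end{cases}$$
Then $\mathbb Eu_i^2\le A^2(C\varepsilon+d)\le CL^{3/2}s(d)$. By (14), constraint (1) holds for $L=cL_P$.

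At time $t$, the FC examines the latest $q=\lceil1/d\rceil$ observations. It outputs the sign of the last one with $|y_i|>A/2$. If there is none, it outputs the sign of their sum.

By a union bound, the following hold in this window except with probability $Cd$:

- every $|n_i|$ is at most $A/4$;
- $|\sum n_i|<A\sqrt q$;
- consecutive samples differ by at most $\varepsilon$.

In that case, for $d\le1/16$, we have $|y_i|>A/2$ exactly when $|z(t_i)|\le\varepsilon$, and each such observation has the correct sign. A sign change between two consecutive samples makes the second an observation of this kind. So no sign change follows the last such observation.

If there is no such observation, all $q$ signs agree. The signal in the sum then has magnitude $qA\sqrt d\ge A\sqrt q$, which exceeds the noise. In both cases the FC finds the sign of $z$ at the latest sample. By Lemma 1(c), $\mathcal J\le Cd+Cs(d)\le e^{-L/2}$.

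*2) Converse.* Take any memoryless scheme. Put $L=L_P$, $\delta=e^{-L}$, $r=\sqrt L$ and $s=s(\delta)$. By (14),
$$P\delta/(rs)\le CL.\tag{15}$$
For large $P$ we also have $(K+1)rs+2a\le1$.

Fix a cheap cell $j$. By shift invariance we may use the notation of Lemma 3(a) for it. Define
$$\mathcal E=\sum_{t_i\in I_j}\ \sum_{\pm}f_i\big(x'(t_i)\pm a|\xi_j|\psi_j(t_i)\big)^2 .$$
Condition on $x''$, with $\Omega_r$ occurring, and on $|\xi_j|\in[1,2]$. Each argument of $f_i$ is then $V$ plus a constant, and it stays in $[\gamma-1,\gamma+1]$ for $V\in W$. The density of $x(t_i)$ is bounded below on that interval, so
$$\int_W\mathcal E\,dV\le2\sum_{t_i\in I_j}\int_{\gamma-1}^{\gamma+1}f_i(v)^2\,dv\le C\sum_{t_i\in I_j}\mathbb Eu_i^2\le CP\delta .$$
Since $|W|=rs/3$, (15) shows that $\mathcal E\le C_2L$ on at least half of $W$. By Lemma 3(a), the event
$$F=\{\text{cell }j\text{ is }r\text{-steep},\ \ 1\le|\xi_j|\le2,\ \ \mathcal E\le C_2L\}$$
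has probability at least $e^{-Cr^2}s\ge e^{-CL}$.

Reveal $x'$, $|\xi_j|$ and all the other coefficients in (3). These determine whether $F$ occurs, and they leave the sign of $\xi_j$ uniform. On $F$, the two possible vectors $\mathbf u$ have squared distance at most $2C_2L$. Every test of that sign therefore errs with probability at least $Q(\sqrt{C_2L/2})\ge e^{-CL}$.

By (5), the two possible values of $\Lambda_j(\xi_j)$ differ by at least $\ell=e^{-CL}$. Choosing the one nearer to $|\hat{\mathcal S}\cap I_j|$ is a test that succeeds whenever $e_j<\ell/2$. Hence
$$\mathbb Ee_j\ge(\ell/2)\,\mathbb P(F)\,e^{-CL}\ge e^{-CL}.$$
Summing over the cheap cells gives $\mathcal J\ge e^{-CL}$. ■

Theorems 1, 3 and 4 together give the following dichotomy.

**Corollary 1** *Under Assumption 1 with $E_c=0$, the ratio $\mathcal J_{\rm mem}/\mathcal J_{\rm opt}$ stays bounded as $P\to\infty$ if and only if $\nu<1$.*

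## VI. Conclusions

We have compared memoryless transmission with unrestricted coding for LSE of uniformly sampled Gaussian processes with Matérn-type spectra. For rough processes, a map that is strongest at the threshold and decays polynomially away from it is optimal up to a constant factor. For the Gauss–Markov model with a fixed positive sampling energy, that factor tends to one at high power. For $\nu\ge1$ and zero sampling energy, fast crossings make the loss of every memoryless scheme unbounded.

We have not determined the constants in Theorem 4, those for $\nu=1$ in Theorem 3, or those in Theorem 1 outside the setting of Theorem 2. Smooth processes with $E_c>0$ and fields of several variables are also left open.
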